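# A Short Proof That Evaluations Can Be Debiased

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who rate a course or a review are influenced by the grade or decision they received. Wang, Stelmakh, Wei and Shah model this influence as a Gaussian bias obeying a known partial ordering, and remove it by order-constrained least squares. Their main consistency theorem treats three families of orderings by separate arguments. We give one short argument that covers every partial ordering and yields a sharp finite-sample bound: the squared error is stochastically dominated by $\sigma^2\chi^2_d/n$. The bias is a Gaussian conditioned on a convex cone, and the estimation error is its displacement from the mode of a $d$-dimensional slice of that cone. We also give short proofs of their two cross-validation theorems, and remove the restriction to two courses from the first.

## 1 Introduction

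Ratings are often collected from people who have just been judged by the party they are rating. Teaching evaluation is the standard example: students with better grades tend to give better ratings [3]. Averaging the ratings then rewards lenient grading. The university knows the grades, however, and so has information about which ratings carry more bias.

Wang, Stelmakh, Wei and Shah [8] encode this information as a partial ordering, and estimate the qualities and the biases jointly. Their main consistency result [8, Theorem 5] says that, without noise, the unregularized estimator recovers the true qualities. Its proof has three cases. It uses a theorem on maximal Gaussian spacings [1], a closed-form solution for two courses, concentration for sampling without replacement, and a perturbation argument on a graph of merged courses.

The goal of this paper is a proof that needs none of these tools. The key observation is that the estimator, with its tie-breaking rule, is exactly the maximum likelihood estimator in the noiseless model. Its error can be read off from the geometry of one convex set.

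### 1.1 Our contributions

We prove the consistency theorem in three short steps, using only convexity and polar coordinates (Theorem 1). The entire proof is Appendix A.1. It applies to all partial orderings, all sample sizes and any number of courses. For the noiseless estimator, this supplies three extensions listed as open in [8].

We then prove the two cross-validation guarantees [8, Theorems 9 and 10] at full strength (Theorems 3 and 4). In the only-bias setting, our argument handles total orderings with any fixed number of courses, where [8] requires two.

### 1.2 Related work

On the problem itself, the closest work is [8], and we know of no independent proof of its theorems. Our numbering and comparisons refer to the arXiv version of December 2020; we have not checked them against the later journal text. Kitch and Shah [4] also combine regularized isotonic regression with cross-validation, for the different task of learning evaluators' preferences.

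On the technical side, each ingredient of Theorem 1 is known. The decomposition of an order cone by total orderings underlies Stanley's triangulation of the order polytope [7]. Conditioning on residuals in a location model goes back to Fisher [2] and Pitman [6]. The radial comparison in our last step is a special case of a lemma of Krishnapur, Rider and Virág [5, Lemma 24], and we prove the case we need. Our contribution is to see that the debiasing problem reduces to these facts.

For cross-validation, we keep the plan of [8], which compares the selected fit with an extremal one. Our proofs of Lemma 5, Theorem 3(a) and Theorem 4 streamline arguments given there. The first step for Theorem 3(b) also has a counterpart in [8], obtained through the pool-adjacent-violators algorithm. The remaining two steps are different, and replace the combinatorial analysis of ranks in that paper.

## 2 Problem formulation

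There are $d$ courses with $n$ students each. Student $j$ of course $i$ gives the rating
$$y_{ij}=x_i^*+b_{ij}+z_{ij},$$
the sum of a quality, a bias and a noise term. In matrix form, $Y=x^*\mathbf 1^T+B+Z$. We call a pair $u=(i,j)$ an *element*. A known partial ordering $\mathcal O$ of the elements defines the closed convex cone
$$C=\{A\in\mathbb R^{d\times n}: a_u\le a_v\text{ whenever }(u,v)\in\mathcal O\},$$
and $B\in C$. Let $\mathcal T$ be the set of total orderings that extend $\mathcal O$.

**Goal.** We wish to recover $x^*\in\mathbb R^d$ from $Y$ and $\mathcal O$.

## 3 The estimator

Both procedures in this section are due to [8].

### 3.1 Fixed choices of $\lambda$

For $\lambda\in[0,\infty)$, the pair $(\widehat x^{(\lambda)},\widehat B^{(\lambda)})$ solves
$$\min_{x\in\mathbb R^d,\ A\in C}\ \|Y-x\mathbf 1^T-A\|_F^2+\lambda\|A\|_F^2. \tag{1}$$
Among the minimizers, the one with the smallest $\|A\|_F$ is chosen.

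At $\lambda=\infty$, the estimate is the vector of course means and the fitted bias is zero. This is the limit of (1), because $\lambda\|\widehat B^{(\lambda)}\|_F^2\le\|Y\|_F^2$ and $\widehat x^{(\lambda)}$ consists of the row means of $Y-\widehat B^{(\lambda)}$.

### 3.2 Selecting $\lambda$ by cross-validation

Given a finite set $\Lambda\subseteq[0,\infty]$, the algorithm has four steps.

1. **Split.** Draw $\pi_0$ uniformly from $\mathcal T$. List each course in the order $\pi_0$, and pair its first and second elements, its third and fourth, and so on. A fair coin sends one member of each pair to the training set $T$ and the other to the validation set $V$. An unpaired last element goes to $V$. These choices are independent of $Y$.
2. **Fit.** For each $\lambda\in\Lambda$, solve (1) with the data, the norms and the ordering restricted to $T$.
3. **Interpolate.** For $\pi\in\mathcal T$, give each $v\in V$ the fitted bias of the training element nearest to it in $\pi$, averaging if two are equally near. Then average over all $\pi\in\mathcal T$.
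4. **Select.** Predict each validation rating by its fitted quality plus its interpolated bias. Let $\lambda_{\rm cv}$ be any minimizer of the sum of squared prediction errors.

As in the theorems of [8], $\widehat x^{(\lambda_{\rm cv})}$ denotes the selected fit on the training set.

## 4 Theoretical guarantees

### 4.1 Preliminaries

We work under the assumptions of [8].

- **(A1) Noise.** The entries of $Z$ are i.i.d. $\mathcal N(0,\eta^2)$.
- **(A2) Bias.** A sample of $dn$ i.i.d. $\mathcal N(0,\sigma^2)$ values is sorted and assigned to the elements along an independent, uniformly random member of $\mathcal T$.
- **(A3) Number of courses.** The number $d$ is fixed as $n$ grows.

A *group ordering* partitions the elements into groups $G_1,\dots,G_r$ with $r\ge2$, and places $u$ below $v$ exactly when the group of $u$ has a smaller index. Total orderings are the case of singleton groups. Let $\ell_{ik}$ count the elements of course $i$ in $G_k$. For a constant $c>0$, we use three conditions:

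- *All $c$-fraction:* $\ell_{ik}\ge cn$ for all $i$ and $k$.
- *Single $c$-fraction:* for some $k$, we have $\ell_{ik}>cn$ for all $i$.
- *$c$-fraction interleaving:* the ordering is total, and at least $cn$ pairs of adjacent ranks belong to different courses.

### 4.2 Without noise, $\lambda=0$ is consistent for every ordering

Our main result does not need (A3) or any condition on the ordering.

**Theorem 1.** *Assume (A1) and (A2) with $\eta=0$. For all $d,n\ge1$, every partial ordering, every $x^*\in\mathbb R^d$ and every $\epsilon>0$,*
$$\mathbb P\big(\|\widehat x^{(0)}-x^*\|_2\ge\epsilon\big)\ \le\ \mathbb P\big(\sigma^2\chi_d^2\ge n\epsilon^2\big)\ \le\ \frac{d\sigma^2}{n\epsilon^2}.$$

Appendix A.1 contains the proof. In words, the estimator is at least as accurate as the course means would be if the biases were independent. The theorem of [8] is an immediate special case.

**Corollary 2** ([8, Theorem 5]). *Assume (A1)–(A3) with $\eta=0$. Let the ordering be (a) an all $c$-fraction group ordering, (b) a group ordering with two courses and two groups, or (c) a total ordering. For any $\epsilon,\delta>0$ and all $n\ge d\sigma^2/(\epsilon^2\delta)$,*
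$$\mathbb P\big(\|\widehat x^{(0)}-x^*\|_2<\epsilon\big)\ge1-\delta.$$

The statement in [8] lists $\eta$ rather than $\sigma$ among the parameters of the threshold. We read this as a misprint, since $\eta=0$ and the error scales with $\sigma$. Consistency of the ranking [8, Corollary 6] follows by taking $\epsilon$ to be half the smallest nonzero gap between qualities.

Theorem 1 also gives $\frac1d\mathbb E\|\widehat x^{(0)}-x^*\|_2^2\le\sigma^2/n$, however large $d$ is. Its first inequality is sharp: for the empty ordering, the estimate is the vector of course means and equality holds.

### 4.3 Cross-validation is consistent in both extremal cases

We begin with the case of bias and no noise.

**Theorem 3.** *Assume (A1)–(A3) with $\eta=0$, and let $0\in\Lambda$. Let the ordering be*

*(a) an all $c$-fraction group ordering, or*

*(b) any total ordering.*

*For any $\epsilon,\delta>0$ there is $n_0=n_0(\epsilon,\delta,c,d,\sigma)$ such that, for all $n\ge n_0$, all such orderings and all $x^*$,*
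$$\mathbb P\big(\|\widehat x^{(\lambda_{\rm cv})}-x^*\|_2<\epsilon\big)\ge1-\delta. \tag{2}$$

Appendix A.4 contains the proof. This is [8, Theorem 9] without the requirement $d=2$ in part (b). The case of noise and no bias is [8, Theorem 10].

**Theorem 4.** *Assume (A1)–(A3) with $\sigma=0$, and let $\infty\in\Lambda$. Let the ordering be*

*(a) a single $c$-fraction group ordering, or*

*(b) a $c$-fraction interleaving total ordering with $d=2$.*

*For any $\epsilon,\delta>0$ there is $n_0=n_0(\epsilon,\delta,c,d,\eta)$ such that (2) holds for all $n\ge n_0$, all such orderings and all $x^*$.*

Appendix A.5 contains the proof.

## 5 Discussion

Consistency at $\lambda=0$ does not depend on how the grades are distributed across courses. Once the density of the bias is written down, the only property of the ordering that matters is the convexity of $C$.

**Open problems.** We do not treat bias and noise together. It would also be useful to know for which partial orderings cross-validation is consistent.

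**Limitations.** The bound in Theorem 1 uses the Gaussian law and the uniform assignment in (A2). The training biases alone need not satisfy (A2), which is why Theorem 3 has a separate proof. Theorems 3 and 4 remain asymptotic, with $d$ fixed.

## Appendix A: Proofs

Appendix A.1 stands alone. The later subsections concern only cross-validation.

### A.1 Proof of Theorem 1

If $\sigma=0$, then $B=0$ and the estimate is exact. So let $\sigma>0$, and put $\beta=n/(2\sigma^2)$.

**Step 1: The bias is a Gaussian conditioned on $C$.** Each $\pi\in\mathcal T$ defines a chamber, consisting of the matrices whose entries are nondecreasing along $\pi$. These chambers have union $C$ and overlap only in null sets. Given $\pi$, the density of $B$ is $(dn)!$ times the i.i.d. Gaussian density on the chamber of $\pi$, and zero elsewhere. Since $\pi$ is uniform, $B$ has density proportional to
$$e^{-\|B\|_F^2/(2\sigma^2)}\,\mathbb 1\{B\in C\}.$$

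**Step 2: The error is the displacement from the mode of a slice.** Write $B=\bar b\mathbf 1^T+R$, where $\bar b\in\mathbb R^d$ holds the row means and each row of $R$ sums to zero. For every $w\in\mathbb R^d$,
$$\|w\mathbf 1^T+R\|_F^2=n\|w\|_2^2+\|R\|_F^2. \tag{3}$$
The set $K=\{w: w\mathbf 1^T+R\in C\}$ is closed and convex, contains $\bar b$, and depends only on $R$. Let $w_0$ be its point of least norm. By Step 1 and (3), the conditional density of $\bar b$ given $R$ is proportional to $e^{-\beta\|w\|_2^2}\,\mathbb 1\{w\in K\}$.

At $\lambda=0$, the pair $(x^*,B)$ makes the objective (1) zero. Hence the minimizers are the pairs $(x,A)$ with
$$A=(x^*+\bar b-x)\mathbf 1^T+R\qquad\text{and}\qquad x^*+\bar b-x\in K.$$
By (3), the tie-breaking rule selects $x^*+\bar b-x=w_0$. Therefore
$$\widehat x^{(0)}-x^*=\bar b-w_0.$$

**Step 3: Comparing along rays.** Given $R$, the error thus has density proportional to $e^{-\beta\|\xi\|_2^2}f(\xi)$, where
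$$f(\xi)=e^{-2\beta\langle w_0,\xi\rangle}\,\mathbb 1\{w_0+\xi\in K\}.$$
If $w_0+\xi\in K$, then $K$ contains the segment from $w_0$ to $w_0+\xi$, and the minimality of $w_0$ gives $\langle w_0,\xi\rangle\ge0$. So $f$ is nonincreasing along every ray from the origin. Its average $F(s)$ over the sphere of radius $s$ is then nonincreasing in $s$.

Let $\rho$ be the length of a $\mathcal N(0,\frac{\sigma^2}{n}I_d)$ vector. In polar coordinates,
$$\mathbb P\big(\|\widehat x^{(0)}-x^*\|_2\ge\epsilon\mid R\big)
=\mathbb P(\rho\ge\epsilon)\cdot\frac{\mathbb E[F(\rho)\mid\rho\ge\epsilon]}{\mathbb E[F(\rho)]}\le\mathbb P(\rho\ge\epsilon),$$
because $\mathbb E[F(\rho)\mid\rho\ge\epsilon]\le F(\epsilon)\le\mathbb E[F(\rho)\mid\rho<\epsilon]$. Since $\rho^2$ has the law of $\sigma^2\chi_d^2/n$, averaging over $R$ gives the first inequality of the theorem. The second is Markov's inequality. ∎

### A.2 Notation for cross-validation

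Adding $w\mathbf 1^T$ to $Y$ adds $w$ to every fitted quality vector and changes no fitted bias or residual. The algorithm also commutes with positive scaling. We may therefore take $x^*=0$ and let the nonzero one of $\sigma,\eta$ equal $1$. If both vanish, every fit is exact. In either theorem, the entries of $Y$ are now a rearrangement of $dn$ i.i.d. standard Gaussians, so $\|Y\|_\infty=O_P(\sqrt{\log n})$. Here $\|\cdot\|_\infty$ is the largest absolute entry.

Limits are taken as $n\to\infty$ along an arbitrary sequence of admissible orderings and sets $\Lambda$. Convergence along every such sequence gives the uniform threshold $n_0$.

For a training fit at a given $\lambda$, we use the following notation:

- $x$ is the fitted quality vector, and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$.
- $X=x\mathbf 1^T$, with entries $x_u$.
- $g$ is the fitted bias on $T$ and the interpolated bias on $V$.
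- $e=Y-X-g$ is the residual, so that $\lambda_{\rm cv}$ minimizes $\|e\|_V$.

For a set $S$ of elements, $\|\cdot\|_S$ and $\langle\cdot,\cdot\rangle_S$ are the Euclidean norm and inner product on $S$, and $\bar y_S$ is the mean of $Y$ over $S$. Each course has $m=\lfloor n/2\rfloor$ training elements.

### A.3 Preliminaries

Any $\ell$ consecutive elements in the list of one course contain at least $\ell/2-1$ complete pairs. In particular, the training part $T_{ik}$ and the validation part $V_{ik}$ of course $i$ in group $k$ satisfy
$$\ell_{ik}/2-1\ \le\ |T_{ik}|,\ |V_{ik}|\ \le\ \ell_{ik}/2+1. \tag{4}$$

**Lemma 5.** *For every group ordering and every $\lambda\in[0,\infty]$:*

*(a) $\|x\|_\infty\le|\bar y_T|+\operatorname{osc}(x)$.*

*(b) $\|g\|_\infty\le\|Y\|_\infty+\|x\|_\infty$.*

*(c) On each nonempty $V\cap G_k$, the array $g$ equals a constant $\gamma_k$, and these constants are nondecreasing in $k$. For a total ordering, $g$ is nondecreasing on all elements.*

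*(d) If $G_k$ meets both $T$ and $V$, then $|\gamma_k-\bar g_{T\cap G_k}|\le4\|g\|_\infty/|T\cap G_k|$.*

*Proof.* All parts are clear at $\lambda=\infty$, so let $\lambda$ be finite.

(a) Moving a common constant from $g$ to $x$ preserves feasibility and the residual. The penalty or the tie-breaking rule therefore forces $\bar g_T=0$. Optimality in $x$ gives $\bar e_T=0$. So the mean of the $x_i$ is $\bar y_T$.

(b) Clip the training values of $g$ to $[-M,M]$, where $M=\|Y-X\|_\infty$. This preserves the ordering, and strictly lowers the objective if it changes any value. Interpolated values are averages of training values.

(c) Permutations within a group preserve $\mathcal T$. Hence the validation elements of a group receive equal values, and the training elements of a group have equal weights in any interpolated value. We may thus replace the training values by their group means before interpolating. These means are nondecreasing along every $\pi\in\mathcal T$, and filling in by nearest neighbors keeps a sequence nondecreasing. Now average over $\pi$. For a total ordering, the replacement changes nothing.

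(d) Make the same replacement, and fix $v\in V\cap G_k$. It receives the value $\bar g_{T\cap G_k}$ from every $\pi$ that puts a member of $T\cap G_k$ on each side of it. The other orderings form a fraction $2/(|T\cap G_k|+1)$ of $\mathcal T$, and each errs by at most $2\|g\|_\infty$. ∎

### A.4 Proof of Theorem 3

Here $Y=B$. At $\lambda=0$ the training residual vanishes, because $(0,B)$ is feasible.

#### A.4.1 Proof of part (a)

There are $r\le1/c$ groups. By (4), each $T_{ik}$ and $V_{ik}$ has at least $cn/3$ elements for large $n$.

**Step 1: Means of the bias.** Let $\mu_k=\bar b_{G_k}$. Given the split and the sorted biases, each of $T_{ik}$ and $V_{ik}$ receives a uniform sample without replacement from the values of group $k$. The mean of such a sample has variance at most $3\|B\|_\infty^2/(cn)$. Thus
$$\bar b_{T_{ik}}=\mu_k+o_P(1),\qquad \bar b_{V_{ik}}=\mu_k+o_P(1). \tag{5}$$
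By (4), $|T\cap G_k|/|T|=|G_k|/(dn)+O(1/n)$. So $\bar b_T$ is within $o_P(1)$ of the mean of all the biases, and $\bar b_T=o_P(1)$.

**Step 2: The fit at $\lambda=0$.** Since $g=B-X$ on $T$, the ordering constraints give, for all $i,i'$,
$$x_{i'}-x_i\le\min_{u\in T_{i'2}}b_u-\max_{u\in T_{i1}}b_u.$$
Put $s=\lceil\sqrt n\rceil$. Except with probability at most $2(1-c/(3d))^s$, the set $T_{i1}$ receives one of the top $s$ values of $G_1$, and $T_{i'2}$ receives one of the bottom $s$ values of $G_2$.

These $2s$ order statistics $b_{(t)}$ have consecutive ranks, with $t/(dn)\in[c/2,1-c/2]$ for large $n$. The Glivenko–Cantelli theorem gives $\max_t|\Phi(b_{(t)})-t/(dn)|=o_P(1)$, where $\Phi$ is the Gaussian distribution function. So they span an interval of length $o_P(1)$.

Hence $\operatorname{osc}(x)=o_P(1)$. Lemma 5 and (5) now give $x=o_P(1)$ and $\gamma_k=\mu_k+o_P(1)$.

**Step 3: The selected fit.** For every $\lambda$,
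$$\|e\|_V^2=\sum_{i,k}\sum_{v\in V_{ik}}(b_v-\bar b_{V_{ik}})^2+\sum_{i,k}|V_{ik}|\,(\bar b_{V_{ik}}-x_i-\gamma_k)^2.$$
The first sum does not depend on $\lambda$. The second is $o_P(n)$ at $\lambda=0$, and hence at $\lambda_{\rm cv}$. By (5), the selected fit has $x_i+\gamma_1=\mu_1+o_P(1)$ for every $i$. So $\operatorname{osc}(x)=o_P(1)$, and Lemma 5(a) gives $x=o_P(1)$. ∎

#### A.4.2 Proof of part (b)

We take $n\ge2$, so that $m\ge n/3$. We work on the event $\|B\|_F^2\le2dn$, whose probability tends to one.

**Step 1: An inequality for every $\lambda$.** We claim that $\|B-X\|_T\le\|B\|_T$. At $\lambda=0$ this follows from the tie-breaking rule. At $\lambda=\infty$ it holds because course means minimize squared error.

For other $\lambda$, use $(t-g)^2+\lambda g^2\ge\frac\lambda{1+\lambda}t^2$, with equality at $g=t/(1+\lambda)$. The optimal objective is then at least $\frac\lambda{1+\lambda}\|B-X\|_T^2$, while the feasible pair $(0,B/(1+\lambda))$ attains $\frac\lambda{1+\lambda}\|B\|_T^2$. This proves the claim.

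Expanding the square and applying Cauchy–Schwarz gives
$$m\|x\|_2^2\le2\langle X,B\rangle_T,\qquad \|x\|_2\le5\sqrt d. \tag{6}$$

**Step 2: Training and validation errors nearly agree.** By Lemma 5 and (6), both $B$ and $g$ are nondecreasing, with entries of size $O_P(\sqrt{\log n})$ uniformly in $\lambda$. Sum over the pairs $\{u,v\}$ of the split. Telescoping within each course gives
$$\sum_{\{u,v\}}\big(|b_u-b_v|+|g_u-g_v|\big)\le2d\,(\|B\|_\infty+\|g\|_\infty)=O_P(\sqrt{\log n}).$$
Paired elements have $x_u=x_v$, and at most $d$ elements are unpaired. Therefore both $\|e\|_V-\|e\|_T$ and $\langle X,B\rangle_V-\langle X,B\rangle_T$ are $O_P(\sqrt{\log n})$, uniformly in $\lambda$.

At $\lambda=0$ we have $\|e\|_T=0$. So $\|e\|_V=O_P(\sqrt{\log n})$ there, and hence also at $\lambda_{\rm cv}$. The selected fit thus satisfies
$$\|e\|_F=O_P(\sqrt{\log n}),\qquad m\|x\|_2^2\le\sum_ux_ub_u+o_P(n). \tag{7}$$

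**Step 3: The selected qualities can barely rise along the ordering.** Fix $h\in(0,1)$. Call $u$ *good* if $|b_u|\le1/h$ and $|e_u|\le h$. Partition $[-1/h,1/h]$ into a fixed number of equal intervals of length at most $h$. By the law of large numbers, each contains order $n$ biases. By (7), only $O_P(\log n)$ elements have $|e_u|>h$. So, with probability tending to one, each interval contains the bias of a good element.

Consecutive good elements $u<v$ then have $b_v-b_u\le2h$, and
$$x_v-x_u=(b_v-b_u)-(g_v-g_u)-(e_v-e_u)\le4h.$$
Starting from any good element, the running maximum of $x_u$ over good elements increases at most $d-1$ times, since $x_u$ takes at most $d$ values. Hence $x_v-x_u\le4dh$ for *all* good $u<v$.

Let $a$ be the least value of $x_u$ over good elements with $b_u\le0$. Every good $u$ then satisfies $(x_u-a)b_u\le4dh|b_u|$. Every other $u$ satisfies $|b_u|\le hb_u^2+|b_ue_u|/h$, and $|x_u-a|\le10\sqrt d$ by (6). Summing and using (7),
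$$\sum_ux_ub_u\le a\sum_ub_u+4dh\sum_u|b_u|+10\sqrt d\,\Big(h\|B\|_F^2+\frac{\|B\|_F\|e\|_F}{h}\Big)\le28d^2hn+o_P(n).$$
Here we also used $\sum_ub_u=O_P(\sqrt n)$ and $\sum_u|b_u|\le2dn$. By (7), $\|x\|_2^2\le84d^2h+o_P(1)$. Since $h$ is arbitrary, $x=o_P(1)$. ∎

### A.5 Proof of Theorem 4

Here $Y=Z$. Let $p=X+g$ be the predictions of the selected fit, and let $D=\operatorname{osc}(x)$. Since $\bar z_T=o_P(1)$, Lemma 5(a) reduces the theorem to showing that $D=o_P(1)$.

**Step 1: A lower bound on the predictions.** For large $n$, we find at least $cn/13$ disjoint pairs $u,v\in V$ with $p_v-p_u\ge D$. We may assume $D>0$. Take $u$ from a course with the smallest fitted quality and $v$ from one with the largest, so that it suffices to have $g_u\le g_v$.

In part (a), choose the pairs inside the group given by the single $c$-fraction condition, using (4) and Lemma 5(c).

In part (b), the ordering has at least $cn$ maximal runs, alternating between the two courses. Any six successive runs contain three consecutive elements of each course's list, and hence a validation element of each course. From each of $\lfloor cn/12\rfloor$ disjoint blocks of twelve runs, take $u$ in the first six and $v$ in the last six. Lemma 5(c) gives $g_u\le g_v$.

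Each pair has $p_u^2+p_v^2\ge D^2/2$, so in both parts
$$\|p\|_V^2\ge cnD^2/26. \tag{8}$$

**Step 2: An upper bound on the predictions.** The fit at $\lambda=\infty$ has zero bias and qualities of size $O_P(n^{-1/2})$. The sum of $Z$ over the validation part of any course is $O_P(\sqrt n)$. So this fit has squared validation error $\|Z\|_V^2+O_P(1)$. The selected fit does no worse, which gives
$$\|p\|_V^2\le2\langle Z,X\rangle_V+2\langle Z,g\rangle_V+O_P(1).$$

The first inner product is $O_P(\sqrt n)\,\|x\|_\infty$. For the second, list $V$ in the order $\pi_0$, and let $S_t$ be the partial sums of $Z$ along this list. Since $g$ is nondecreasing on the list, summation by parts gives
$$|\langle Z,g\rangle_V|\le3\|g\|_\infty\max_t|S_t|.$$
The list is independent of $Z$, so Kolmogorov's maximal inequality gives $\mathbb P(\max_t|S_t|\ge\tau)\le dn/\tau^2$ for every $\tau>0$. Combining these bounds with Lemma 5(a,b) and (8), we obtain
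$$cnD^2/26\le O_P(\sqrt n)\,\big(\sqrt{\log n}+D\big).$$
Hence $D=o_P(1)$. ∎
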